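# Concept Routing: Tight Width Bounds for Lossless Dual-Mask Video–Text Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-mask models such as MoVA align a frame with a caption by selecting embedding coordinates on both sides. Their theory spends one coordinate on every latent concept. We determine, up to constant factors, how far this width can be reduced. Frames and captions activate $n$ and $k\le n$ of $d$ continuous concepts, under a full-support condition. We require that, with probability one, the masked embeddings agree and determine the values of the shared concepts. The least possible width is

$$\Theta\Big(n\cdot\min\Big\{k,\ \frac{L}{\ln(eLn/k)}\Big\}\Big),\qquad L=\ln(ed/k).$$

The lower bound holds for all measurable encoders and all masks, even if agreement only means cosine similarity one. The upper bound uses smooth encoders and masks as sparse as the true ones. Conditioning the text mask on the frame is essential: for $n\ge2$, if that mask sees only the caption and the set of shared concepts, exact agreement needs width $d$. The construction also gives the order of deterministic synchronous blind rendezvous time for $n$ out of $d$ channels, when $n^3\le d\le n^n$.

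**Keywords:** Video–Text Alignment · Embedding Width · Lower Bounds

## 1 Introduction

A frame and a caption usually share only part of their content. SmartCLIP [2] handles partial captions by masking the image embedding. MoVA [1] adds a second mask, computed from the frame, which selects part of the caption embedding. Its analysis works in a space with one coordinate per latent concept, where each concept keeps a fixed position.

Practical embeddings have a few hundred coordinates, while the vocabulary of concepts is far larger. A single frame or caption, however, uses few concepts. One may therefore hope to keep MoVA's alignment constraint, and to preserve every shared concept, at a much smaller width.

The difficulty is coordination. Each encoder can list its own concepts in $n$ coordinates. But masks cannot move information between coordinates, and neither encoder sees the other's input. With two masks, the encoders can write each concept in several places and let the masks find a place where they agree. We call this *concept routing*. We show that, under a full-support condition, no lossless scheme improves on it by more than a constant factor.

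We make three contributions.

- **A lower bound for arbitrary encoders.** We bound the width of every lossless dual-mask aligner. The encoders may be entangled or discontinuous, and the masked vectors need only be parallel.
- **A matching construction.** Routing attains the bound for all $d\ge n\ge k\ge1$. For example, with $n=k$ and $d=n^3$, the optimal width is $\Theta(n\log n/\log\log n)$. Exact alignment with fixed concept positions needs $n^3$.
- **A tight rendezvous bound.** For $n^3\le d\le n^n$, deterministic synchronous blind rendezvous takes $\Theta(n\log d/\log\log d)$ slots. At $d=n^3$, the best published bounds we know are $\Omega(n)$ and $O(n^2\log\log n)$ [8].

## 2 Related Work

### 2.1 Masked Alignment and Embedding Capacity

Multi-view identification theory gives conditions under which aligned encoders recover shared latent blocks [3,4]. SmartCLIP [2] and MoVA [1] treat the case where an unobserved mask selects the block. We adopt MoVA's model and constraint, but do not use its identification theorem.

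Dimension bounds are known for inner-product retrieval [5,6]. Garg, Kleinberg and Peng [7] show that storing and reading sparse features linearly takes width nearly quadratic in the sparsity. These results concern a fixed inner product or linear readout. They do not cover masks chosen after seeing both inputs.

### 2.2 Quorums and Rendezvous

The closest combinatorial problem is blind rendezvous, studied by Chen, Russell, Samanta and Sundaram [8]. Section 6 compares our bounds with theirs.

Several of our tools come from distributed computing. Row–column quorums appear in Maekawa [9]. Upfal and Wigderson [10] introduced majorities on expanders to simulate shared memory, and Alt et al. [11] sharpened the method. For $n=k$, this idea together with Hall's theorem gives width $O(nL)$. The count in our Lemma A.3 is the one behind their $\log/\log\log$ lower bounds.

Two steps are new here. One is a construction that saves the remaining factor $\ln L$. The other is a reduction that makes the counting argument apply to arbitrary encoders under cosine alignment.

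## 3 Problem Formulation

**Notations.** We write $[d]=\{1,\dots,d\}$, $\mathbf 1_S$ for the indicator vector of $S$, and $\odot$ for the coordinatewise product. Fix $d\ge n\ge k\ge1$ and put

$$\kappa=\frac nk,\qquad L=\ln\frac{ed}{k},\qquad \Phi=\min\Big\{k,\frac{L}{\ln(e\kappa L)}\Big\}.$$

Since $L\ge\ln(e\kappa)\ge1$, we have $1/2\le\Phi\le L$.

**Data-generating process.** Consider one frame of a video together with its caption. Their *configuration* is a random triple $(A,B,S)$ of subsets of $[d]$, with $|A|=n$, $|B|=k$ and $\emptyset\ne S\subseteq A\cap B$. The latents $z^V,z^T\in\mathbb R^d$ have supports $A$ and $B$, and their nonzero entries lie in $(1,2)$. With nuisance variables $\epsilon^V,\epsilon^T$, the frame and caption satisfy

$$X=g^V(z^V,\epsilon^V),\qquad T=g^T(z^T,\epsilon^T),\qquad \mathbf 1_S\odot z^V=\mathbf 1_S\odot z^T. \tag{1}$$

This is the process of [1] with sparse latents and both true masks equal to $\mathbf 1_S$. We write $z_S$ for the shared values. As in [1], coordinates outside the masks are not tied across modalities.

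**Goal.** We seek the least embedding width at which masks can align the two modalities without losing any of $z_S$.

**Examples.** Let the frame contain {man, bow, tree} and the caption {bow, backdrop}. View the embedding as a $3\times2$ array. The frame fills each row with one of its concepts, and the caption fills each column with one of its own. The two arrays agree in the cell where both wrote "bow", and the masks select that cell. In general this uses width $nk$, whatever the vocabulary size.

## 4 Width Theory

**Definition 4.1 (Lossless aligner).** An aligner of width $D$ consists of measurable encoders $f^V,f^T$ with values in $\mathbb R^D$, and masks $\hat m^V,\hat m^T\in\{0,1\}^D$. The masks may be any measurable functions of the whole video and the caption. Put

$$u=\hat m^V\odot f^V(X),\qquad v=\hat m^T\odot f^T(T).$$

- It is an *exact aligner* if, almost surely, $u=v$ and $z_S$ equals a measurable function of $(u,A,B,S)$.
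- It is a *cosine aligner* if, almost surely, $u,v\neq0$, $u/\|u\|=v/\|v\|$, and $z_S$ equals a measurable function of $(u/\|u\|,A,B,S)$.

Let $W_{\rm ex}$ and $W_{\cos}$ be the least widths. Appending a coordinate that always equals $1$ and is always selected shows that $W_{\cos}\le W_{\rm ex}+1$.

**Learning objective.** The equality $u=v$ is the zero-tolerance constraint analyzed in [1]. The cosine version corresponds to the similarity used in its contrastive losses. Zero masks satisfy $u=v$, so some requirement on information is needed. Ours is a weak form of concept preservation, since the decoder is even told the configuration.

**Condition 4.2.**

1. *Invertibility.* The generators are measurable, and $z^V$ and $z^T$ are smooth functions of $X$ and $T$, respectively.
2. *Full support.* Every configuration with $|S|\le2$ has positive probability. Larger shared sets may also occur.
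3. *View diversity.* Given the configuration, the free variables are $z_S$, $z^V_{A\setminus S}$, $z^T_{B\setminus S}$, $\epsilon^V$ and $\epsilon^T$. Their law has the same null sets as the product of uniform laws on $(1,2)$ with two fixed nuisance laws.

**Theorem 4.3 (Optimal width).** *There is an absolute constant $C$ such that, under (1) and Condition 4.2, for all $d\ge n\ge k\ge1$,*

$$\frac{n\Phi}{144}\ \le\ W_{\cos}\ \le\ W_{\rm ex}+1\ \le\ C\,n\Phi .$$

*The upper bound is attained by smooth encoders that determine $z^V$ and $z^T$, with masks that almost surely have exactly $|S|$ ones.*

The setting is symmetric in the two modalities. If captions contain more concepts than frames, exchange their roles.

**Three regimes.** In the table, $c>1$ and $\gamma>0$ are fixed.

| Parameters | Optimal width |
|---|---|
| $k\le n^{1-\gamma}$, $d\le n^c$ | $\Theta(n)$ |
| $k=n$, $d=\lceil n^c\rceil$ | $\Theta(n\log n/\log\log n)$ |
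| $d\ge k(en)^k$ | $\Theta(nk)$ |

The array of Section 3 is therefore optimal, up to a constant factor, when the vocabulary is unbounded.

**The role of the frame-conditioned mask.** In SmartCLIP the caption embedding is not masked. In the solutions described by MoVA's analysis, the learned text mask is determined by the true one. The next result covers both cases.

**Proposition 4.4.** *Assume (1), Condition 4.2 and $n\ge2$. Suppose $\hat m^T$ is a function of $(T,S)$. Then an exact aligner has $D\ge d$. If $n\ge2\log_2d$, a cosine aligner has $D>d/2$.*

Concept preservation thus extends far below width $d$, but a fixed position for each concept does not.

**Why two shared concepts matter.** If $|S|=1$ always held, cosine alignment would need width at most $n+k$. Encode the frame's values as $(x_1,\dots,x_n,1,\dots,1)$ and the caption's as $(1,\dots,1,1/y_1,\dots,1/y_k)$. When $x_p=y_q$, coordinates $p$ and $n+q$ give the parallel vectors $(x_p,1)$ and $(1,1/x_p)$. Normalization can therefore carry one concept between coordinates. Theorem 4.3 shows that this advantage shrinks to a constant factor once two concepts can be shared.

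**Theoretical contribution.** Theorem 4.3 gives the limit of lossless dual-mask alignment in all three parameters. The lower bound makes no assumption on the encoder architecture or the mask network. The proofs are in the supplementary material.

## 5 Concept Routing

**Routings.** A *routing* of width $D$ assigns to each $n$-set $A\subseteq[d]$ pairwise disjoint sets $P(A,i)\subseteq[D]$, for $i\in A$. It likewise assigns to each $k$-set $B$ pairwise disjoint sets $Q(B,i)\subseteq[D]$, for $i\in B$. We require

$$P(A,i)\cap Q(B,i)\ne\emptyset\qquad\text{for all }i\in A\cap B. \tag{2}$$

It is *symmetric* if $n=k$ and $P=Q$.

**Encoders.** Set $f^V_j=i+z^V_i$ for $j\in P(A,i)$, and $f^T_j=i+z^T_i$ for $j\in Q(B,i)$. All other coordinates are zero. Each nonzero entry reveals a concept and its value. By (2), every active concept appears, so the encoders determine the latents. The latents lie in finitely many cubes with disjoint closures, and the code is affine on each cube. It therefore extends to a smooth map.

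**Masks.** Among the coordinates with $f^V_j=f^T_j\ne0$, both masks keep the first occurrence of each value. By (2), every concept in $S$ is kept. By Condition 4.2(3), almost surely no other concept is kept. A routing thus gives an exact aligner of the same width, with the properties stated in Theorem 4.3.

**Choosing the routing.** When $n$ is much larger than $k$, each concept receives a random list of coordinates. The frame claims a small part of the list, and the caption claims nearly all of it (Lemma A.4).

In the balanced case, each concept receives an array of short random blocks. An encoder picks one line of the array and claims a majority of every block on that line. Any two lines share a block, and two majorities of a block meet. The freedom to pick the line saves the factor $\ln L$ (Lemma A.5).

**Allowing some loss.** The dependence on $d$ comes from losslessness. Given $0<\delta<1$, hash the vocabulary uniformly to $\lceil2n/\delta\rceil$ labels. Route the labels, padding the label sets to sizes $n$ and $k$, and let each label carry one of its active concepts. A shared concept is lost only if another member of $A\cup B$ has its label, which has probability at most $\delta$. So for each data distribution, some hash loses an expected fraction at most $\delta$ of the shared concepts, at width $O(n\log(2/\delta))$.

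## 6 Application to Blind Rendezvous

In the synchronous model of [8], each $n$-set $A\subseteq[d]$ of channels has a schedule $\sigma_A:[D]\to A$. Any two intersecting sets must use the same channel in some slot. Let $R_s(d,n)$ be the least such $D$.

Chen et al. prove $R_s(d,n)=O(n^2\log\log d)$. They also prove $R_s(d,n)\ge\alpha n$ when $1\le\alpha\le n$ and $d\ge n^{2\alpha}$. For polynomial $d\ge n^3$, these bounds differ by a factor of order $n\log\log n$.

**Corollary 6.1.** *For $n\ge3$ and $n^3\le d\le n^n$, we have $R_s(d,n)=\Theta(n\log d/\log\log d)$.*

## 7 Conclusion

Under full support, lossless dual-mask alignment of sparse concepts has optimal width $\Theta(n\Phi)$. A frame-conditioned text mask allows this saving, and neither more expressive encoders nor cosine normalization improves its order.

These results concern what a representation can achieve. The routings are probabilistic and have large constants, and we do not claim that training finds them. Tight bounds at a positive alignment tolerance remain open.

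# Supplementary Material

## A Proof

Lemma A.1 extracts a combinatorial structure from any cosine aligner. Lemma A.2 finds two concepts that involve few coordinates, and Lemma A.3 turns this into the lower bound. Lemmas A.4 and A.5 construct the routings.

We use two standard results.

- *Hall's theorem.* If $|\bigcup_{i\in I}\Gamma(i)|\ge r|I|$ for all $I\subseteq A$, then the sets $\Gamma(i)$, $i\in A$, have pairwise disjoint subsets of size $r$.
- *The Lovász local lemma* [12]. Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but $\Lambda$ of the others. If $ep(\Lambda+1)\le1$, then with positive probability none occurs.

### A.1 The lower bound

By Condition 4.2(3), we may read "almost every" with respect to the product measure. We identify a frame or caption with its latent and nuisance variables.

Call a measurable function *flat* in a scalar variable at a point if its level set through that point, with all other variables fixed, has positive Lebesgue measure. We use the following fact.

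> **(F)** Fix finitely many measurable real functions and one scalar variable. At almost every point, the functions that are flat there are jointly flat: they keep their values on one common set of positive measure. Every finite-valued function is flat almost everywhere.

To prove (F), fix the other variables. Each function has countably many level sets of positive measure. These have countably many intersections, and the null intersections have a null union. A finite-valued function has only finitely many null level sets. Fubini's theorem gives both claims.

Let $\rho^V_{jj'}=f^V_j/f^V_{j'}$ when both entries are nonzero, and let it be $0$ otherwise. For a frame with support $A$ and two of its nonzero coordinates, write $j\sim_i j'$ if $\rho^V_{jj'}$ is flat in $z^V_i$. By (F), at almost every frame, each $\sim_i$ with $i\in A$ is an equivalence relation. Put

$$\Delta_X(j,j')=\{i\in A:\ j\not\sim_i j'\}.$$

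Define $\rho^T$ and $\Delta_T$ in the same way for captions.

> **(Forest property)** At almost every frame or caption, $r\ge1$ coordinate pairs with nonempty, pairwise disjoint $\Delta$-sets form a forest. They therefore span at least $r+1$ coordinates.

Indeed, suppose they contain a cycle, and take $i$ in the $\Delta$-set of one of its edges. Every other edge of the cycle joins $\sim_i$-equivalent points, which contradicts transitivity.

**Lemma A.1 (Witness pairs).** *Fix a cosine aligner and a configuration with $|S|\le2$, with decoder $\psi$. For nonempty $M\subseteq[D]$, let $\Omega_M$ be the set of points where both embeddings are nonzero at every coordinate of $M$, the vectors $\mathbf 1_M\odot f^V$ and $\mathbf 1_M\odot f^T$ have the same direction, and $\psi$ maps this direction to $z_S$.*

*The sets $\Omega_M$ cover almost every point. At almost every point of $\Omega_M$:*

1. *$\Delta_X(j,j')=\Delta_T(j,j')\subseteq S$ for all $j,j'\in M$;*
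2. *this set equals $S$ for some $j,j'\in M$.*

*Proof.* For the covering, take $M$ to be the support of $v$. On $\Omega_M$ we have $\rho^V_{jj'}=\rho^T_{jj'}$ for all $j,j'\in M$. We apply (F) to these ratios, the signs of the entries, and the indicator of $\Omega_M$.

**Step A: Private variables.** Let $i\in A\setminus S$. A positive-measure set of values of $z^V_i$ keeps the point in $\Omega_M$. Changing $z_i^V$ does not change the caption, so $\rho^V_{jj'}$ is constant on that set. Thus $\Delta_X(j,j')\subseteq S$. The same argument applies to $\Delta_T$.

**Step B: Shared variables.** Let $i\in S$. If one of $\rho^V_{jj'},\rho^T_{jj'}$ is flat in $z_i$, it is jointly flat with the indicator of $\Omega_M$. The other is then flat too. This proves (1).

**Step C: Losslessness.** Suppose all of $M$ lies in one $\sim_i$-class for some $i\in S$. Then the ratios, signs and indicator are jointly flat in $z_i$. So the direction, and hence $z_S$, is constant while $z_i$ ranges over a set of positive measure. This is impossible, which proves (2) when $|S|=1$.

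If $S=\{i,i'\}$, take $j\not\sim_i j'$ in $M$. If also $j\not\sim_{i'}j'$, we are done. Otherwise choose $j''\in M$ outside their common $\sim_{i'}$-class. It is $\sim_i$-inequivalent to $j$ or to $j'$, which gives the required pair. ∎

**Lemma A.2 (Two concepts that involve few coordinates).** *Consider $n\ge2$ equivalence relations on at most $D\le n^2/144$ points. Let $V(i,i')$ be the union of the pairs of points that are separated by exactly the relations $i$ and $i'$. Then $|V(i,i')|\le15D/n$ for some $i\ne i'$.*

*Proof.* Put $h=\lfloor n/2\rfloor\ge n/3$, so that $D\le h^2/16$. Choose disjoint sets $I_1,I_2$ of $h$ relations each. Call a set of points *large* if its size exceeds $\theta=4D/h$.

**Step A: Two refinement trees.** Start with all points in one class, and refine by the relations of $I_1$ one at a time. The large classes at the successive levels form a rooted tree, possibly empty. Its leaves are disjoint sets, so there are fewer than $h/4$ of them. Call $i$ *branching* if refining by $i$ splits some class into parts of which at least two are large. Fewer than $h/4$ relations are branching.

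Let $E_i$ be the set of points whose class stops being large at step $i$. These sets are pairwise disjoint. Call two points *close* if they share a class that is not large at some level. Each point is close to at most $\theta$ points.

Repeat the construction for $I_2$, again starting from one class.

**Step B: Good pairs.** Call $(i,i')\in I_1\times I_2$ *good* if neither relation is branching and $E_i\cap E_{i'}=\emptyset$. Each point lies in $E_i\cap E_{i'}$ for at most one such pair. Hence the number of good pairs is at least $9h^2/16-D\ge h^2/2$.

Let $(i,i')$ be good. Take two points separated by exactly $i$ and $i'$, and suppose they are close in neither tree. Just before step $i$ they share a large class, and step $i$ separates them. Since $i$ is not branching, one of them lies in $E_i$. Likewise one lies in $E_{i'}$. These two sets are disjoint, so both points lie in $E_i\cup E_{i'}$.

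**Step C: Averaging.** There are at most $2D\theta$ ordered close pairs, and each is relevant to at most one $(i,i')$. Therefore

$$\sum_{\text{good }(i,i')}|V(i,i')|\le2hD+2D\theta\le\tfrac52hD .$$

Some good pair thus has $|V(i,i')|\le5D/h\le15D/n$. ∎

**Lemma A.3 (Counting; cf. [10,11]).** *Let $V_1,\dots,V_N\subseteq[D]$ have size at most $s$, and let $t\in[D]$. Suppose each $t$-subset of $[D]$ contains $V_r$ for at most $t$ indices $r$. Then*

$$s\ge\min\Big\{\frac t2,\ \frac{\ln(N/t)}{\ln(2D/t)}\Big\}.$$

*Proof.* If $s<t/2$, a uniform $t$-subset contains each $V_r$ with probability at least $(t/(2D))^s$. Hence $N(t/(2D))^s\le t$. ∎

**Proof of the lower bound in Theorem 4.3.** Take a cosine aligner of width $D=wn$.

**Step A: Easy cases.** Fix $A$. By Lemma A.1 and Fubini's theorem, almost every frame with support $A$ has, for each $i\in A$, a pair with $\Delta_X=\{i\}$. The forest property gives $D\ge n+1$.

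We are therefore done if $\Phi\le4$. We are also done if $w\ge L$ or $w>n/144$, since $\Phi\le\min\{L,n\}$. Assume that none of these holds. Then $k>4$ and $L>4$. Also $d\ge2n$, because $d<2n$ would give $L\le2\ln(e\kappa)$ and $\Phi\le2$.

**Step B: Many small sets.** Lemma A.2 applies at almost every frame, and its conclusion has finitely many possible outcomes. So each $n$-set $A$ has a $2$-subset $S$, a set $V\subseteq[D]$ with $|V|\le15w$, and a positive-measure set $\mathcal E$ of frames with support $A$, such that on $\mathcal E$ every pair with $\Delta_X=S$ lies in $V$.

Choose such an $A$, delete its $S$ from the vocabulary, and repeat while $n$ concepts remain. This yields $N\ge(d-n)/2\ge d/4$ tuples $(A_r,S_r,V_r,\mathcal E_r)$ whose sets $S_r$ are pairwise disjoint.

**Step C: One caption for many frames.** Put $t=\lfloor k/2\rfloor\ge k/3$. Take any $t$ of the indices, and a $k$-set $B$ containing their sets $S_r$. For these indices, draw independent frames with supports $A_r$ from the product measure. Build a caption with support $B$ by copying its values on $S_r$ from frame $r$ and drawing its other variables afresh.

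The caption and frame $r$ then have the product law of the configuration $(A_r,B,S_r)$. With positive probability, each frame lies in its set $\mathcal E_r$ and all the almost-everywhere statements above hold. Lemma A.1 then gives, for each $r$, a pair inside $V_r$ with $\Delta_T=S_r$. By the forest property, the $t$ chosen sets $V_r$ cover at least $t+1$ coordinates.

**Step D: Counting.** No $t$-subset of $[D]$ contains $t$ of the sets $V_r$, so Lemma A.3 applies. Using $w<L$ and $L>4$, we get

$$15w\ge\min\Big\{\frac k6,\ \frac{\ln(d/(2k))}{\ln(6\kappa w)}\Big\}\ge\min\Big\{\frac k6,\ \frac{L/2}{2\ln(e\kappa L)}\Big\}\ge\frac\Phi6 .$$

Hence $D\ge n\Phi/90$. ∎

**Proof of Proposition 4.4.** Consider a cosine aligner first. For each $i\in[d]$, fix a $k$-set $B_i\ni i$ and independently draw a caption $T_i$ with that support. For each $n$-set $A$, draw a frame $X_A$ that copies the value of each $i\in A$ from $T_i$. Then $(X_A,T_i)$ has the product law of $(A,B_i,\{i\})$.

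The support $M_i$ of the masked caption does not depend on $A$. By Lemma A.1, almost surely there is a pair $e_i\subseteq M_i$ with $\Delta_{T_i}(e_i)=\{i\}$, and then $\Delta_{X_A}(e_i)=\{i\}$ for every $A\ni i$. So the $d$ edges $e_i$ are distinct, and any $n$ of them form a forest.

Suppose $d\ge2D$. Repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree at least three. Breadth-first search in it finds a cycle of length at most $2\log_2D+2\le2\log_2d$. This is impossible when $n\ge2\log_2d$.

For an exact aligner, append the constant coordinate with index $0$, so that $0\in M_i$. Since $\sim_i$ has at least two classes on $M_i$, we may choose $e_i$ to contain $0$. The other endpoints of these $d$ edges are distinct, so $D\ge d$. ∎

### A.2 The upper bound

In both constructions, each concept $i$ has a set of *cells*. Every cell is mapped independently and uniformly to $[D]$. Let $\Gamma(i)$ be the image of the cells of $i$, and let $\Gamma(I)=\bigcup_{i\in I}\Gamma(i)$.

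For $1\le s\le n$ we write $x=\ln(en/s)\ge1$. Whenever $d\le ne^{L-1}$, we have $\binom ds\le e^{s(L+x-1)}\le e^{sLx}$.

**Lemma A.4 (Unbalanced routing).** *If $\kappa\ge e^{16}$, there is a routing of width at most $48nL/\ln\kappa$.*

*Proof.* Give each concept $\ell=\lceil6L\rceil$ cells. Put $b=\lceil7L/\ln\kappa\rceil$ and $D=6nb$. Since $L\ge\ln\kappa\ge16$, we have $b\le8L/\ln\kappa\le L/2$ and $\ell/b\le\ln\kappa$.

For $s\le n$, the probability that some $s$-set $I$ has $|\Gamma(I)|<2bs$ is at most

$$\binom ds\binom D{2bs}\Big(\frac s{3n}\Big)^{s\ell}\le e^{sLx}\,e^{3sLx}\,e^{-6sLx}\le e^{-2sL}.$$

Now let $s\le k$. If an $s$-set has $|\Gamma(I)|<(\ell-b)s$, then at least $bs$ of its $s\ell$ cells repeat the coordinate of an earlier cell. The probability that this happens for some $I$ is at most

$$\binom ds\binom{s\ell}{sb}\Big(\frac{s\ell}D\Big)^{sb}\le\Big(\frac{e^Lk}s\Big)^s\Big(\frac{e(\ln\kappa)^2s}{6n}\Big)^{sb}\le\Big(\frac{e^Lk}s\Big)^s\Big(\frac s{k\sqrt\kappa}\Big)^{sb}\le e^{-2sL}.$$

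These probabilities sum to less than one, so some map avoids all the events. Hall's theorem gives disjoint sets $P(A,i)\subseteq\Gamma(i)$ of size $2b$, and disjoint sets $Q(B,i)\subseteq\Gamma(i)$ of size $\ell-b$. Since $|\Gamma(i)|\le\ell$, condition (2) holds. ∎

**Lemma A.5 (Balanced routing).** *There is an absolute constant $L_0$ with the following property. For any real $L\ge L_0$ and integers $n,d$ with $\sqrt L\le n\le d\le ne^{L-1}$, the $n$-subsets of $[d]$ have a symmetric routing of width $O(nL/\ln L)$.*

*Proof.* Put $t=\lceil L^{1/100}\rceil$ and $a=64t^2$. Let $b$ be the least multiple of $8$ with $ab\ln t\ge256L$, and put $D=512nab$. Then

$$a=L^{0.02+o(1)},\qquad b=L^{0.98+o(1)},\qquad D=O(nL/\ln L).$$

The estimates below hold for large $L$, uniformly in $n$, $d$ and $s$.

Each concept has one *block* of $b$ cells for each pair $1\le r\le r'\le a$. It thus has $q\le a^2b$ cells. Its *line* $r$ consists of the $a$ blocks whose index contains $r$. Each block lies on at most two lines, and any two lines share a block.

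**Step A: Three properties of the random map.** We use the following terms.

- $H(I)$ is the set of coordinates that receive more than $t^2$ cells from concepts in $I$.
- For $U\subseteq[D]$, a concept is *$U$-bad* if at least $a/8$ of its blocks each have at least $b/8$ cells mapped into $U$.
- A concept $i\in I$ is *crowded in $I$* if at least $ab/64$ of its cells are mapped into $\Gamma(J)$, for some $J\subseteq I\setminus\{i\}$ with $|J|\le a^3$.

We claim that some map has the following properties for all $1\le s\le n$.

- **(P1)** Every $s$-set $I$ has $|H(I)|<sbt$.
- **(P2)** For every $U$ of size $sbt$, fewer than $s/2$ concepts are $U$-bad.
- **(P3)** In every $s$-set $I$, fewer than $s/2$ concepts are crowded.

Put $p=sbt/D=e^{1-x}/(2^{15}t)$. Then $\binom D{sbt}\le(2^{15}te^x)^{sbt}$.

*Proof of (P1).* A failure gives a set of $sbt$ coordinates that receives at least $y=sbt^3$ cells of $I$. For fixed sets, this has probability at most

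$$\binom{sq}yp^y\le\Big(\frac{es}{8n}\Big)^y\le e^{-xy}.$$

The logarithm of the union bound, divided by $s$, is therefore at most

$$L+x+bt\big(x+\ln(2^{15}t)\big)-bt^3x\le-L,$$

because $bt^3=L^{1.01+o(1)}$.

*Proof of (P2).* For fixed $U$, concepts are $U$-bad independently, each with probability at most

$$(a^2)^{a/8}\big(2^bp^{b/8}\big)^{a/8}\le a^{a/4}\exp\Big(-\frac{ab}{64}(x+\ln t)\Big).$$

Take a union bound over $U$ and over sets of $s'=\lceil s/2\rceil$ concepts. Its logarithm, divided by $s'$, is at most

$$L+x+2bt\big(x+\ln(2^{15}t)\big)+\frac a4\ln a-\frac{ab}{64}(x+\ln t)\le L-\frac{ab}{128}(x+\ln t)\le-L .$$

*Proof of (P3).* Suppose at least $s/2$ concepts are crowded in $I$, with witnessing sets $J_i$. Put $J_i=\emptyset$ for the others. The witnesses cover at least $sab/128$ cells in total. Split $I$ uniformly at random into $I_1$ and $I_2$. For a covered cell of $i$, with probability at least $1/4$ we have $i\in I_1$ and the cell is mapped into $\Gamma(J_i\cap I_2)$. So some split has at least $y=sab/512$ such cells.

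There are at most $(ne^L)^sn^{a^3s}$ choices of $I$, the split and the sets $J_i$. Fix one choice and condition on the images of the cells of $I_2$. The cells of $I_1$ remain independent, and each hits its target with probability at most $a^3q/D$. The probability of $y$ hits is at most

$$\binom{sq}y\Big(\frac{a^3q}D\Big)^y\le\Big(\frac{ea^5}n\Big)^y\le n^{-y/2},$$

where we used $n\ge\sqrt L$. Since $\ln n\ge16\ln t$, the logarithm of the union bound, divided by $s$, is at most

$$L+(a^3+1)\ln n-\frac{ab}{1024}\ln n\le L-\frac{ab}{2048}\ln n\le-L .$$

The total failure probability is at most $\sum_{s\ge1}3e^{-Ls/2}<1$. Fix a map with all three properties.

**Step B: Ordering a given set.** Let $A$ be an $n$-set. We remove its concepts one at a time. When the remaining set is $I$, of size $s$, use (P1) to choose $U\supseteq H(I)$ of size $sbt$. By (P2) and (P3), some $i\in I$ is neither $U$-bad nor crowded in $I$. Remove this $i$, and discard some of its cells in two stages.

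1. While some $i'\in I\setminus\{i\}$ has at least $b/a$ undiscarded cells of $i$ mapped into $\Gamma(i')$, discard those cells. There are at most $qa/b\le a^3$ rounds. As $i$ is not crowded, fewer than $ab/64$ cells are discarded.
2. Discard the cells of $i$ that are mapped into $U$.

Call the remaining cells *live*. In each stage, fewer than $a/8$ blocks lose $b/8$ cells or more. Each block lies on at most two lines. Hence more than $a/2$ lines of $i$ are *good*, meaning that each of their blocks has more than $3b/4$ live cells.

After all of $A$ is processed, each coordinate carries at most $t^2$ live cells. To see this, consider the first removed concept with a live cell there. The coordinate was outside $H(I)$ at that time, and all later concepts belong to that set $I$.

**Step C: Choosing lines.** Each concept of $A$ independently chooses a uniform good line. Its live cells on that line become *active*. Any given cell is active with probability at most $4/a$.

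Fix a block $\beta$ of a concept $i$. For each $i'$ removed after $i$, let $Y_{i'}$ count the live cells of $\beta$ whose coordinate carries an active cell of $i'$. These variables are independent. The first discarding stage gives $0\le Y_{i'}\le b/a$. Their sum $Y$ satisfies

$$\mathbb EY\le b\cdot t^2\cdot\frac4a=\frac b{16}.$$

Since $e^\xi\le1+2\xi$ on $[0,1]$, we get $\mathbb E\,e^{aY/b}\le e^{a/8}$. Markov's inequality then gives

$$\Pr[Y\ge b/4]\le e^{-a/8}.$$

This event depends on the choices of at most $bt^2$ concepts. Each concept affects at most $qt^2$ such events. For large $L$ we have $e^{1-a/8}(bqt^4+1)\le1$. By the local lemma, some choice of lines has $Y<b/4$ for every block.

**Step D: The routing.** Give each coordinate to the last removed concept that has an active cell there, if there is one. Let $P(A,i)$ be the set of coordinates given to $i$. These sets are pairwise disjoint. In every block on the chosen line of $i$, more than $3b/4-b/4=b/2$ cells are mapped into $P(A,i)$.

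Now let $i\in A\cap A'$. The lines chosen for $i$ in $A$ and in $A'$ share a block, and the two majorities of that block share a cell. The coordinate of this cell lies in $P(A,i)\cap P(A',i)$. ∎

**Proof of the upper bound in Theorem 4.3.** By Section 5, it suffices to find a routing of width $O(n\Phi)$. If $\Phi=k$, use the $n\times k$ array. Otherwise $\Phi=L/\ln(e\kappa L)<k$. Put $L_1=\max\{L_0,e^{16}\}$.

- If $L\le L_1$, give each concept its own coordinate. The width is $d=ke^{L-1}=O(n)$, and $\Phi\ge1/2$.
- If $L>L_1$ and $\kappa\ge L$, then $\ln(e\kappa L)\le3\ln\kappa$. Apply Lemma A.4.
- If $L>L_1$ and $\kappa<L$, then $\ln(e\kappa L)\le3\ln L$. Hence $n\ge k>L/(3\ln L)\ge\sqrt L$. Apply Lemma A.5, extending each $k$-set to an $n$-set. ∎

### A.3 Rendezvous

**Proof of Corollary 6.1.** A symmetric routing gives schedules: let $\sigma_A(j)=i$ for $j\in P(A,i)$, and fill the other slots arbitrarily. Here $L=\ln(ed/n)=\Theta(\ln d)$ and $L\le n^2$. Lemma A.5 gives the upper bound when $L\ge L_0$. Otherwise $d$ is bounded, and one slot per channel suffices.

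For the lower bound we begin as in [8]. Suppose $D=wn$ slots suffice, and take $N=\lfloor d/n\rfloor$ disjoint $n$-sets. The $r$-th set has a channel $i_r$ that its schedule uses on a set $V_r$ of at most $w$ slots. Any $n$ of the channels $i_r$ form a set whose schedule must visit each of them during the corresponding $V_r$. So any $n$ of the sets $V_r$ cover at least $n$ slots.

Apply Lemma A.3 with $t=n-1$. Since $N/t\ge d/n^2\ge d^{1/3}$ and $2D/t\le3w$,

$$w\ge\min\Big\{\frac{n-1}2,\ \frac{\ln d}{3\ln(3w)}\Big\}.$$

The assumption $d\le n^n$ gives $n\ge\ln d/\ln\ln d$. If $w\ge\ln d$, we are done. Otherwise $\ln(3w)=O(\ln\ln d)$, and the display gives $w=\Omega(\ln d/\ln\ln d)$. ∎
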